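# Nonnegative Unbiased Weighting: A Sharp Efficiency Bound for Surveys with Many Incoherent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-split regression (SREG) estimator removes the high-dimensional bias of regression estimation under informative sampling, but its weights can be negative. We determine how well nonnegative weights can do. The covariates are fixed and proportional in number to the sample size, with nearly equal leverages and small cross-leverages. The design has inclusion probabilities bounded away from 0 and 1, has bounded dependence, and is assigned independently of the covariates. Under these conditions we find the exact limiting minimum anticipated variance of nonnegative design-unbiased weights in a random-coefficient linear model. Such weights can be asymptotically calibrated with bounded variance if and only if the limit of $p/n$ does not exceed an explicit threshold. The threshold exceeds $1/2$ under equal probabilities, and tends to zero as Kish's design effect grows. Signed weights succeed whenever the limit is below one.

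## 1 Introduction

Survey weights are expected to reproduce known auxiliary totals, to be nearly design-unbiased, and to be nonnegative. With a fixed number $p$ of covariates, calibration meets all three requirements in large samples (Deville and Särndal, 1992).

When $p$ is comparable to the sample size $n$, regression weights can be badly biased. Kwon, Yang and Kim (2026), hereafter KYK, correct this by cross-fitting. With least-squares fits, their SREG estimator is calibrated, and under Poisson sampling it is exactly unbiased. It does not control the sign of the weights. KYK ask how to implement it through generalized entropy calibration (Kwon, Kim and Qiu, 2025), in which the usual entropies make the weights positive. This paper gives a sharp limit on any such implementation.

Godambe and Joshi (1965) bounded the anticipated variance of unbiased estimators. Mukerjee and Sengupta (1989) found optimal linear unbiased estimators under correlated models, without sign constraints. An et al. (2026) show that cross-fitting attains the Godambe–Joshi bound when $p$ is fixed and prediction is consistent. Lee and Kim (2026) apply entropy calibration to cross-fitted predictions rather than to all the covariates. The mere existence of nonnegative calibration weights is a convex-hull question, for which Wendel's (1962) theorem suggests a limit near $n/2$; see also Zhao and Percival (2017) and Donoho and Tanner (2005). We show that unbiasedness can make the limit much smaller.

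Under conditions (A1)–(A4) below, the contributions are:

1. an exact efficiency bound for nonnegative unbiased weights, which extends to all order-preserving unbiased estimators;
2. exactly unbiased weights that attain it;
3. a sharp dimension threshold, which lies within a logarithmic factor of Kish's effective sample size when the sampling fraction is bounded away from one.

No distribution is assumed for the covariates.

Our construction is an orthogonal message-passing iteration (Ma and Ping, 2017), and its convergence argument follows Bolthausen (2014). Dudeja, Lu and Sen (2023) and Wang, Zhong and Fan (2024) prove Gaussian limits for such iterations when the matrix has random signs. Dudeja, Sen and Lu (2024) apply these limits to convex programs, and Gorini et al. (2026) treat certain deterministic matrices by diagram expansions. Random signs would destroy nonnegativity, so we prove the limit we need directly, by Stein's method in the spirit of Chatterjee (2009).

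Section 2 sets up the problem and Section 3 constructs the weights. Section 4 states the results. Section 5 verifies the conditions and bounds the threshold, and Section 6 evaluates it. Section 7 concludes. Proofs are in the supplementary material at the end.

## 2 Basic Setup

### 2.1 Finite-population framework and target estimand

A sample $A$ is drawn from $\{1,\dots,N\}$, with indicators $I_i$ and inclusion probabilities $\pi_i$. The target is $T=\sum_i y_i$. The known $N\times p$ covariate matrix $X$ has hat matrix $H=X(X^\top X)^{-1}X^\top$.

*Weights* are a possibly randomized vector $w$ with $w_i=0$ for $i\notin A$. Put $u=w-\mathbf 1$, so that the estimation error is $u^\top y$. We write $\mathbb E_p$ for expectation over the sample and any randomization, given the design. The expectation $\mathbb E$ also averages over the assignment of the design in (A4).

The weights are *design-unbiased* if $\mathbb E_pu=0$. They are *asymptotically unbiased* if
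$$N^{-1}\,\mathbb E\sum_i u_i\,h(\pi_i)\to0\quad\text{for every continuous }h .$$
This weaker property is a minimal protection against informative sampling, where the regression error has a mean $h(\pi_i)$.

The weights are *calibrated* if $Hu=0$, and *asymptotically calibrated* if $\mathbb E\|Hu\|^2=o(N)$. They have *bounded variance* if $\mathbb E\|u\|^2=O(N)$.

To measure efficiency, let $y=X\beta+e$, where $X\beta\sim N(0,\lambda\sigma^2H)$ and $e\sim N(0,\sigma^2\mathrm{Id})$ are independent of each other and of the sampling. The anticipated mean squared error is $N\sigma^2\mathcal R_\lambda(w)$, where
$$\mathcal R_\lambda(w)=N^{-1}\,\mathbb E\{\|u\|^2+\lambda\|Hu\|^2\}.$$
The parameter $\lambda>0$ is the signal strength. Calibration makes the error independent of it.

### 2.2 SREG as a weighting estimator

With least-squares fits, SREG is linear in $y$ and so defines weights. If each training matrix has full rank and $y=X\beta$, every out-of-fold prediction is exact. The weights are then calibrated. Under Poisson sampling they are design-unbiased by Lemma 1 of KYK.

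### 2.3 Diagnosing the conflict with nonnegativity

Informally, calibration on many covariates perturbs all weights by amounts of similar size, and that size is driven by the large design weights. Units with small design weights are pushed below zero. Truncating their weights biases them upward. To remove that bias, their weights must be zero most of the time, and then they do little to help meet the calibration equations.

## 3 Proposal: Unbiased Truncated Weights

### 3.1 Weight profiles

Let $\Pi$ have the limiting population distribution of the $\pi_i$, and put $f=\mathbb E\Pi$ and $\kappa=\lim p/N$. Thus $p/n\to\kappa/f$. Let $I\mid\Pi\sim\text{Bernoulli}(\Pi)$, and let $Z\sim N(0,1)$ be independent of $(\Pi,I)$.

A *profile* is a continuous function $W(z,\pi)$, Lipschitz in $z$ uniformly in $\pi$, such that $\xi=IW(Z,\Pi)-1$ has mean zero. Define
$$c=\mathbb E(Z\xi),\qquad v=\mathbb E\xi^2,\qquad \nu=\sqrt{v-c^2},\qquad B=\nu\sqrt\kappa-c\sqrt{1-\kappa}.$$
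Here $\nu>0$, because $\xi=-1$ when $I=0$. The profile is *unbiased* if $\mathbb EW(Z,\pi)=1/\pi$ for every $\pi$. It is *stable* if $\mathbb E\{\Pi(\partial_zW)^2\}\le v$.

Let $\Psi(a)=\mathbb E(a+Z)_+=a\Phi(a)+\phi(a)$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions. For $s>0$ set
$$a_s(\pi)=\Psi^{-1}(s/\pi),\qquad W_s(z,\pi)=\frac{\{a_s(\pi)+z\}_+}{s}.$$
This profile is nonnegative and unbiased. Write $c(s),v(s),\nu(s),B(s)$ for its constants, and put
$$\bar a(s)=\mathbb E\,a_s(\Pi),\qquad\theta(s)=\mathbb E\{\Pi\,\Phi(a_s(\Pi))\}.$$
The threshold $\kappa_*$ is defined by
$$\bar a(s_*)=s_*,\qquad \kappa_*=\theta(s_*).\tag{1}$$

**Lemma 1 (Profile identities).** *Let $\Pi$ be supported in a compact subinterval of $(0,1)$.*

(a) *The function $\bar a(s)-s$ is strictly increasing and has a unique zero $s_*$.*

(b) *We have $c=\theta/s$ and $s^2v-\theta=s(\bar a-s)$. The profile $W_s$ is stable exactly when $s\ge s_*$. As $s\to\infty$, $c\to0$ and $v\to\mathbb E\Pi^{-1}-1$.*

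(c) *Every nonnegative unbiased profile has $c\le\sqrt{\kappa_*v}$, with equality for $W_{s_*}$.*

### 3.2 Iteration and normalization

Let $M=(\kappa\,\mathrm{Id}-H)/\sqrt{\kappa(1-\kappa)}$. Given a profile, draw $z^0\sim N(0,\mathrm{Id})$ independently of the sampling and iterate
$$u_i^t=I_iW(z_i^t,\pi_i)-1,\qquad g^t=(u^t-cz^t)/\nu,\qquad z^{t+1}=Mg^t.\tag{2}$$
Stop at a large $t$, and put $\tilde w=\mathbf 1+u^t$ and $\mu=\mathbb E_p\tilde w$. For a small $\delta>0$, the final weights are
$$w_i=\begin{cases}\tilde w_i/\mu_i,&|\mu_i-1|\le\delta,\\ I_i/\pi_i,&\text{otherwise.}\end{cases}\tag{3}$$
They are exactly design-unbiased, and they are nonnegative if $W$ is.

### 3.3 Exact decomposition of the imbalance

Put $r^t=z^{t+1}-z^t$ and $q^t=\sqrt\kappa\,g^t-\sqrt{1-\kappa}\,z^t$. The definition of $M$ gives
$$Hg^t=\sqrt\kappa\,q^t-\sqrt{\kappa(1-\kappa)}\,r^t,\qquad Hz^t=-\sqrt{(1-\kappa)/\kappa}\,Hg^t-Hr^t .$$
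Since $u^t=\nu g^t+cz^t$,
$$Hu^t=Bq^t-B\sqrt{1-\kappa}\,r^t-cHr^t.\tag{4}$$
Once the iteration settles, the imbalance is therefore governed by the scalar $B$.

## 4 Design-Based Asymptotic Theory

Consider a sequence of populations with $N\to\infty$. Constants $C$ do not depend on $N$.

**(A1) Bounded sampling weights.** For fixed constants, $0<\pi_{\min}\le\pi_i\le\pi_{\max}<1$. The empirical distribution of the $\pi_i$ converges to the law of $\Pi$.

**(A2) Bounded dependence.** $\mathrm{Var}_p(\sum_ib_iI_i)\le C\|b\|^2$ for every $b\in\mathbb R^N$.

**(A3) Incoherent covariates.** The matrix $X$ is fixed and, for some $\kappa\in(0,1)$,
$$N^{-1}\sum_{i,j}(H-\kappa\,\mathrm{Id})_{ij}^4\to0 .$$

**(A4) Design unrelated to the covariates.** The design is specified on $N$ labels, which are assigned to the units by a uniformly random permutation before sampling.

Condition (A2) follows from the row-sum condition of KYK. Their conditional fluctuation condition is not needed. Condition (A3) holds if the leverages tend uniformly to $\kappa$ and the off-diagonal entries of $H$ tend uniformly to zero. Condition (A4) does not restrict the relation between the design and the study variable.

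**Lemma 2 (Behavior of the iteration).** *Assume (A1)–(A4), and run (2) with a stable profile. Let $J$ be an independent, uniformly chosen unit. For each fixed $t$:*

(a) *$(z_J^t,\pi_J,I_J)\to(Z,\Pi,I)$ in distribution, with convergence of second moments;*

(b) *$N^{-1}\mathbb E\|r^t\|^2\to\varepsilon_t^2$, where $\varepsilon_t\to0$ as $t\to\infty$;*

(c) *if the profile is unbiased, then $\mathbb E\|\mathbb E_pu^t\|^2=o(N)$.*

Although the iteration is a construction, it also supplies the dual certificate for the lower bound. Define
$$R(\lambda)=\inf_{s\ge s_*}\{v(s)+\lambda B(s)^2\}.$$

**Theorem 3 (Exact efficiency bound).** *Assume (A1)–(A4), and fix $\lambda>0$.*

(a) *All nonnegative, asymptotically unbiased weights satisfy $\liminf\mathcal R_\lambda(w)\ge R(\lambda)$.*

(b) *There are nonnegative, exactly design-unbiased weights with $\mathcal R_\lambda(w)\to R(\lambda)$.*

(c) *Under Poisson sampling, for each $\epsilon>0$ there are nonnegative design-unbiased weights with $\limsup\mathcal R_\lambda(w)\le R(\lambda)+\epsilon$ and*
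$$\mathrm{Var}_p(w^\top y)\le C_\epsilon\|y\|^2\quad\text{for every }y\in\mathbb R^N .$$

Letting the signal strength grow gives the threshold.

**Corollary 4 (Sharp dimension threshold).** *Assume (A1)–(A4).*

(a) *If $\kappa>\kappa_*$, then $B_*=\inf_{s\ge s_*}B(s)$ is positive. All nonnegative, asymptotically unbiased weights with bounded variance satisfy*
$$\liminf N^{-1}\mathbb E\|Hu\|^2\ge B_*^2 .$$
*Nor can such weights be exactly calibrated with probability tending to one.*

(b) *If $\kappa\le\kappa_*$, there are nonnegative, design-unbiased, asymptotically calibrated weights with*
$$N^{-1}\mathbb E\|u\|^2\to V=\min\{v(s):s\ge s_*,\ B(s)=0\}.$$
*No nonnegative, asymptotically unbiased, asymptotically calibrated weights have a smaller lower limit.*

Nonlinear estimators do not escape the bound if they preserve order.

**Corollary 5 (Order-preserving estimators).** *Assume (A1)–(A4). Let $\hat T$ be design-unbiased for every $y$ and nondecreasing in each sampled $y_i$. Under the model of Section 2.1,*
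$$\liminf N^{-1}\mathbb E(\hat T-T)^2\ge\sigma^2R(\lambda).$$

The next result shows what is possible when either nonnegativity or unbiasedness is given up.

**Proposition 6 (Dropping one requirement).** *Assume (A1)–(A4).*

(a) *If $\kappa<f$, there are signed, design-unbiased, asymptotically calibrated weights with $N^{-1}\mathbb E\|u\|^2\to(\mathbb E\Pi^{-1}-1)/(1-\kappa/f)$.*

(b) *If $\kappa\le f/2$, there are nonnegative, asymptotically calibrated weights with bounded variance.*

**Remark 1 (Discussion of the theory).** When $\kappa_*<\kappa<f$, the limiting risk of the best signed unbiased weights is bounded in $\lambda$, whereas $R(\lambda)\ge\lambda B_*^2$. The relative cost of nonnegativity is therefore unbounded, and it becomes large when the covariates are highly predictive.

## 5 Verification of the Conditions and Size of the Threshold

### 5.1 Covariates

Suppose $X$ consists of an intercept and i.i.d. nondegenerate Gaussian rows. Then $H-\mathbf 1\mathbf 1^\top/N$ is a uniformly random projection within $\mathbf 1^\perp$. Concentration on the sphere gives $\max_{i,j}|(H-\kappa\,\mathrm{Id})_{ij}|\to0$ almost surely, so (A3) holds.

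For a deterministic example, fix $k\ge2$ and let $N\equiv1\pmod{2k}$ be prime. Take an intercept together with the sines and cosines whose frequencies are the nonzero $k$th powers modulo $N$. The Gauss-sum bound gives $|H_{ij}|\le N^{-1/2}+N^{-1}$ for $i\ne j$. Hence (A3) holds with $\kappa=1/k$.

### 5.2 Poisson, stratified and rejective sampling

Condition (A2) is immediate for Poisson sampling. Under simple random, stratified simple random and rejective sampling, the covariance matrix of the indicators has nonpositive off-diagonal entries and zero row sums. Its absolute row sums are thus at most $1/2$, which gives (A2).

Condition (A4) is automatic when the rows of $X$ are i.i.d. and independent of the design: condition on the unordered collection of rows. The stratified simulation of KYK is of this kind.

### 5.3 The threshold and the effective sample size

Let $d=f\,\mathbb E\Pi^{-1}$ be the limiting design effect of Kish (1992), so that the effective sample size is $n/d$.

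**Proposition 7.** *Under (A1),*
$$\frac1{2d}\le\frac{\kappa_*}{f}\le\frac{2(e^{-1}+\log d)}{d-f}.$$

Two strata suffice to make $d$ arbitrarily large. For every fixed positive limit of $p/n$ below one, some stratified simple random design therefore falls under Corollary 4(a).

## 6 Numerical Illustration

The table gives rounded solutions of (1). The last column is the critical value of $p/n$.

| Design | $f$ | $d$ | $s_*$ | $\kappa_*/f$ |
|---|---|---|---|---|
| Simple random sampling | 0.30 | 1.00 | 0.142 | 0.56 |
| Four equal strata, $\pi=0.18,0.24,0.36,0.42$ | 0.30 | 1.12 | 0.130 | 0.51 |
| Two equal strata, $\pi=0.05,0.55$ | 0.30 | 3.27 | 0.055 | 0.24 |
| 95% of units at $\pi=0.01$, 5% at $\pi=0.80$ | 0.0495 | 4.71 | 0.0046 | 0.12 |

The second row is the stratified design of KYK, whose ratio $p/n=0.3$ lies below the threshold. The third row has the same sampling fraction, but there the ratio $0.3$ lies above it.

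## 7 Concluding Remarks

Under (A1)–(A4), equation (1) marks how far the unbiasedness and calibration of SREG can be carried over to nonnegative weights with bounded variance. Beyond it, no choice of entropy, base weights or sample splitting keeps both.

The attaining weights are exactly unbiased and nonnegative, but only asymptotically calibrated. We have not treated variance estimation, unequal leverages, or designs built from the covariates. The results also do not exclude calibration on a few cross-fitted predictions, which need not balance all the covariates or preserve order.

## References

An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

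Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Donoho, D. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. *Proc. Natl. Acad. Sci.* 102.

Dudeja, R., Lu, Y. M. and Sen, S. (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.* 51.

Dudeja, R., Sen, S. and Lu, Y. M. (2024). Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory* 70.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36.

Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. Preprint.

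Kish, L. (1992). Weighting for unequal $P_i$. *J. Official Statist.* 8.

Kwon, Y., Kim, J. K. and Qiu, Y. (2025). Debiased calibration estimation using generalized entropy in survey sampling. *J. Amer. Statist. Assoc.*

Kwon, Y., Yang, S. and Kim, J. K. (2026). Sample-split REGression SREG: A robust estimator for high-dimensional survey data. arXiv:2604.07636.

Lee, S. Y. and Kim, J. K. (2026). MEC: Machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation. arXiv:2604.05446.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.

Mukerjee, R. and Sengupta, S. (1989). Optimal estimation of finite population total under a general correlated model. *Biometrika* 76.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

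Wang, T., Zhong, X. and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* 34.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *J. Causal Inference* 5.

# Supplementary Material

## S1 Proof of Lemma 1

(a) Since $\Psi'=\Phi$, we have $\partial_sa_s(\pi)=1/\{\pi\Phi(a_s)\}\ge1/\pi_{\max}>1$. Also $a_s\to-\infty$ uniformly as $s\downarrow0$. So $\bar a(s)-s$ increases strictly from $-\infty$ to $\infty$.

(b) The identities $\mathbb E\{Z(a+Z)_+\}=\Phi(a)$ and $\mathbb E(a+Z)_+^2=a\Psi(a)+\Phi(a)$ give
$$c=\theta/s,\qquad v=\bar a/s+\theta/s^2-1 .$$
Stability reads $\theta/s^2\le v$, that is, $\bar a\ge s$. The limits follow from $a_s(\pi)/s\to1/\pi$, which holds uniformly in $\pi$.

(c) Let $a=a_{s_*}(\Pi)$ and $\xi_*=IW_{s_*}-1$. Put $Y=a+Z-I(a+Z)_+$. Then $IY\le0$, $\mathbb EY=\bar a(s_*)-s_*=0$, and $Z=s_*\xi_*+Y-(a-s_*)$.

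For a nonnegative unbiased profile, $\mathbb E(\xi\mid\Pi)=0$ and $\mathbb E(Y\xi)=\mathbb E(IYW)\le0$. Therefore
$$c\le s_*\mathbb E(\xi_*\xi)\le\{s_*^2v(s_*)\,v\}^{1/2}=\sqrt{\kappa_*v}.$$
Equality for $W_{s_*}$ follows from (b). ∎

## S2 A Gaussian limit for iterations with a fixed matrix

We use three properties of the symmetric matrix $M$:
$$\|M\|\le C,\qquad\sum_{i,j}M_{ij}^4=o(N),\qquad M^2=\mathrm{Id}+\zeta M,$$
where $\zeta=(2\kappa-1)/\sqrt{\kappa(1-\kappa)}$.

Let $G,G'$ be independent standard Gaussian arrays, and put $G^\rho=\rho G+\sqrt{1-\rho^2}\,G'$. For $C^1$ Lipschitz functions $h$ and $k$, we use the Gaussian Poincaré inequality in $L^4$ (Pisier, 1986) and the covariance identity (Nourdin and Peccati, 2012):
$$\mathbb E(h-\mathbb Eh)^4\le C\,\mathbb E\|\nabla h\|^4,\tag{S1}$$
$$\mathrm{Cov}(h,k)=\int_0^1\mathbb E\langle\nabla h(G^\rho),\nabla k(G)\rangle\,d\rho.\tag{S2}$$
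The constant in (S1) is absolute.

We need three definitions.

- A random $N\times N$ matrix $P$ is *flat* if $\|P\|\le C$ and $\mathbb E\sum_{i,j}P_{ij}^4=o(N)$. Flatness is preserved by finite linear combinations and by multiplication by bounded diagonal matrices.
- A matrix $\mathrm{diag}\{\varphi(G)\}$ is *regular* if $\varphi$ is $C^1$, has bounded entries, and has a Jacobian $\nabla\varphi$ of bounded operator norm. It is *centered* if also $\|\mathbb E\varphi\|^2=o(N)$.
- A *word* is a product $MD_1M\cdots D_kM$, with $k\ge0$ fixed and each $D_\ell=\mathrm{diag}(\varphi_\ell)$ regular and centered.

**Lemma S1.** *Every word is flat.*

*Proof.* We use induction on $k$. The case $k=0$ is (A3).

Replacing $\varphi_\ell$ by $\varphi_\ell-\mathbb E\varphi_\ell$ changes the word $P$ by a bounded matrix whose squared Frobenius norm is $o(N)$. Such a matrix is flat, so we may assume $\mathbb E\varphi_\ell=0$.

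Write $P=P_\ell D_\ell Q_\ell$, where $P_\ell$ and $Q_\ell$ are shorter words, and let $\circ$ denote the entrywise product. By the product rule,
$$\|\nabla P_{ij}\|^2\le C\sum_\ell\{(P_\ell\circ P_\ell)(Q_\ell\circ Q_\ell)\}_{ij}.$$
Schur's inequality $\|Q\circ Q\|\le\|Q\|^2$, (S1) and the induction hypothesis give
$$\mathbb E\sum_{i,j}(P_{ij}-\mathbb EP_{ij})^4\le C\sum_\ell\mathbb E\|P_\ell\circ P_\ell\|_F^2=o(N).$$

It remains to treat $\mathbb EP=M\,\mathbb E(D_1Q_1)$. For $\ell\ge2$ write $Q_1=S_\ell D_\ell Q_\ell$, with $S_\ell$ a shorter word. Applying (S2) to each entry,
$$\mathbb E(D_1Q_1)=\sum_{\ell\ge2}\int_0^1\mathbb E\{(K_\ell\circ S_\ell)Q_\ell\}\,d\rho,\qquad K_\ell=\nabla\varphi_1(G^\rho)\nabla\varphi_\ell(G)^\top .$$
Since $\|K_\ell\|\le C$, the Cauchy–Schwarz inequality gives
$$\|K_\ell\circ S_\ell\|_F^2\le C\Big\{N\sum_{i,j}(S_\ell)_{ij}^4\Big\}^{1/2}.$$
The right side has mean $o(N)$. Thus $\|\mathbb EP\|_F^2=o(N)$, and $P$ is flat. ∎

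Now let $G$ have i.i.d. standard Gaussian rows $G_i$ of fixed dimension, and let $G_0$ be another such row. Let $g_1,g_2,\dots$ be vector-valued $C^2$ functions with bounded first and second derivatives. Define arrays $z^t$, with rows $z^t_i$, by
$$x_i^t=(z_i^1,\dots,z_i^t,G_i),\qquad z^t=M\{g_t(x^{t-1})-\mathbb Eg_t(x^{t-1})\},$$
where $g_t$ acts row by row.

Define $x_\infty^t=(Z_1,\dots,Z_t,G_0)$ recursively. The $Z_r$ are centered, jointly Gaussian and independent of $G_0$, with
$$\mathbb E(Z_rZ_t^\top)=\mathbb E\{g_r(x_\infty^{r-1})g_t(x_\infty^{t-1})^\top\}.\tag{S3}$$

**Lemma S2.** *Suppose that each $g_t$, and its first derivatives in the $z$-arguments, have mean zero at $x_\infty^{t-1}$. Let $h$ have at most quadratic growth and be almost surely continuous at $x_\infty^t$. Then*
$$N^{-1}\sum_i|\mathbb Eh(x_i^t)-\mathbb Eh(x_\infty^t)|\to0 .$$

*Proof.* Each $z^t$ has a Jacobian of bounded norm. Each $x_i^t$ has mean zero, and by (S1) its fourth moments are bounded uniformly in $i$ and $N$. We use induction on $t$, simultaneously for all dimensions and all choices of the functions. The case $t=0$ is trivial.

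*Step 1: Jacobians.* Consider the Jacobian of a column of $z^r$, $r\le t$, with respect to a column of $G$. By the chain rule it is a finite sum of terms $MD_1M\cdots D_kME$. The diagonal matrices $D_\ell$ contain $z$-derivatives of $g_1,\dots,g_t$, and $E$ contains a $G$-derivative. All are regular. The $D_\ell$ are centered by the induction hypothesis. By Lemma S1 these Jacobians are flat.

*Step 2: Products of Jacobians.* Fix $\rho$. The two runs driven by $G$ and $G^\rho$ together form an iteration of the same type, driven by $(G,G')$. It satisfies the mean-zero hypotheses, because each half of its limit has the original law.

Let $\mathcal D$ be the algebra of diagonal matrices with entries $\varphi(x_i^{t-1}(G),x_i^{t-1}(G^\rho))$, where $\varphi$ is bounded and $C^1$ with bounded gradient. By the induction hypothesis for the doubled iteration, every $K\in\mathcal D$ has the form $k\,\mathrm{Id}+K_0$, with $k$ constant and $K_0$ regular and centered.

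We claim that if $P,Q$ are words with diagonal factors in $\mathcal D$, and $K\in\mathcal D$, then
$$PKQ=\text{constant}\times\mathrm{Id}+\text{flat}.\tag{S4}$$
Since $PK_0Q$ is a word, it suffices to treat $PQ$. Use $M^2=\mathrm{Id}+\zeta M$ and induction on the total length.

- If $P=Q=M$, the claim is immediate.
- If $P=M$ and $Q=MDQ_1$, then $PQ=DQ_1+\zeta Q$ is flat. The symmetric case is the same.
- If $P=P_1D'M$ and $Q=MDQ_1$, then $PQ=P_1(D'D)Q_1+\zeta P_1D'MDQ_1$. The first term is a shorter instance of (S4), and the second is a multiple of a word.

*Step 3: Normality.* Put
$$\Gamma_i=\int_0^1\nabla x_i^t(G^\rho)\,\nabla x_i^t(G)^\top d\rho .$$
The $(z,z)$ entries of the integrand are $i$th diagonal entries of sums of matrices of the form (S4). The mixed entries are diagonal entries of flat matrices, and the $(G,G)$ block is the identity. By bounded convergence in $\rho$,
$$N^{-1}\sum_i\mathbb E\|\Gamma_i-\Sigma\|\to0$$
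for a constant matrix $\Sigma$ whose mixed blocks vanish.

Choose sets of $N-o(N)$ indices on which $\mathbb E\|\Gamma_i-\Sigma\|\to0$ uniformly. For smooth Lipschitz $k$, (S2) gives
$$\mathbb E\{x_i^tk(x_i^t)\}=\mathbb E\{\Gamma_i\nabla k(x_i^t)\}.$$
Take $k$ to be a complex exponential. Along any sequence of the chosen indices, the characteristic function $\chi$ of every weak limit satisfies $\nabla\chi(\omega)=-\Sigma\omega\,\chi(\omega)$. Hence $x_i^t\to N(0,\Sigma)$. With the fourth-moment bound, this proves the conclusion with $N(0,\Sigma)$ as the limiting law.

*Step 4: The covariance.* Let $z=M\bar g$ and $z'=M\bar g'$ be two columns of the iterates, where bars denote centering. Then
$$N^{-1}\mathbb E(z^\top z')=N^{-1}\mathbb E(\bar g^\top\bar g')+\zeta N^{-1}\mathbb E(\bar g^\top z').$$
The first term on the right tends to the corresponding entry of (S3). By Step 3 and Gaussian integration by parts, the second tends to a linear combination of mean $z$-derivatives of $g$, which are zero. So $N(0,\Sigma)$ is the law of $x_\infty^t$. ∎

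## S3 Proof of Lemma 2

Put $g(z,\pi,I)=\{IW(z,\pi)-1-cz\}/\nu$. At $(Z,\Pi,I)$ it satisfies
$$\mathbb Eg=0,\qquad\mathbb E(Zg)=0,\qquad\mathbb Eg^2=1.\tag{S5}$$
Run (2) twice under the same assigned design, with independent samples $I,I'$ and independent starting vectors.

*Coupling.* Let $b_i=(\pi_i,I_i,I_i')$. Applying (A2) to each sample in turn shows that the empirical law of the $b_i$ converges in probability to that of $(\Pi,I,I')$, where $I,I'$ are independent given $\Pi$.

Represent this limit as $b(G_0)$, using quantile transforms of three Gaussian coordinates. The map $b$ is almost everywhere continuous. Match the $b_i$ optimally with an independent i.i.d. list $b(G_i)$, and permute the matched pairs uniformly. The $b_i$ are exchangeable by (A4), so both arrays keep their laws, and
$$N^{-1}\sum_i\mathbb E\|b_i-b(G_i)\|\to0 .$$
Append the two starting values to $G_i$ as two further coordinates.

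*Smoothing.* Fix $\eta>0$. Choose a smooth function $\tilde g$ of $z$ and the two coordinates that generate $(\Pi,I)$. We require that it have bounded first and second derivatives, satisfy (S5), and lie within $\eta$ of $g$ in $L^2$. To obtain it, approximate $g$ by a compactly supported smooth function, subtract the projection on $1$ and $Z$, and rescale.

Since $\mathbb E\partial_z\tilde g=\mathbb E(Z\tilde g)=0$, Lemma S2 applies to the two centered runs that use $\tilde g$. Call the first $\tilde z^t$, with $\tilde z^0=z^0$. Their limiting iterates are jointly Gaussian, have unit variance, and are independent of $b(G_0)$.

Let $\Delta_t=\limsup(N^{-1}\mathbb E\|z^t-\tilde z^t\|^2)^{1/2}$. The difference between the inputs to $M$ has four parts, each measured in this norm.

- Changing $z^t$ to $\tilde z^t$ in $g$ costs at most $C\Delta_t$, by the Lipschitz property of $g$.
- Changing $b_i$ to $b(G_i)$ costs nothing, by continuity and the fourth-moment bound.
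- Changing $g$ to $\tilde g$ costs at most $\eta$, by Lemma S2.
- Centering costs nothing, again by Lemma S2.

Thus $\Delta_{t+1}\le C(\Delta_t+\eta)$, with $C$ independent of $\eta$. The same holds for the second run.

Now let $\eta\to0$. At fixed input correlations, the covariances (S3) for $\tilde g$ and $g$ differ by at most $2\eta$. Hence the actual iterates at a uniform index converge, with second moments, to the Gaussian process defined by (S3) with $g$. This proves (a).

*Proof of (b).* The limiting correlation $\rho_t$ of $z_J^t$ and $z_J^{t+1}$ satisfies $\rho_0=0$ and $\rho_{t+1}=\psi(\rho_t)$, where
$$\psi(\rho)=\mathbb E\{g(Z,\Pi,I)\,g(Z^\rho,\Pi,I)\}=\sum_{k\ge0}\alpha_k\rho^k$$
by Hermite expansion. The $\alpha_k$ are nonnegative and sum to one. Also $\alpha_0>0$, because $\mathbb E(g\mid\Pi,I=0)=-1/\nu$. Stability gives
$$\psi'(1)=\mathbb E(\partial_zg)^2=\frac{\mathbb E\{\Pi(\partial_zW)^2\}-c^2}{v-c^2}\le1 .$$
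Such a generating function satisfies $\psi(\rho)>\rho$ on $[0,1)$. Hence $\rho_t\uparrow1$ and $\varepsilon_t^2=2(1-\rho_t)\to0$.

*Proof of (c).* For an unbiased profile, $\mathbb E(g\mid\Pi)=0$. The limiting correlation between the two runs is zero at time $0$, so by (S3) it is zero at every time $t$. Therefore
$$N^{-1}\mathbb E\|\mathbb E_pu^t\|^2=N^{-1}\mathbb E\langle u^t,(u')^t\rangle\to\mathbb E[\{\mathbb E(\xi\mid\Pi)\}^2]=0.\qquad∎$$

## S4 Proof of Theorem 3

For a stable profile, Lemma 2(a) and (S5) give $N^{-1}\mathbb E\|q^t\|^2\to1$. With (4) and Lemma 2(b),
$$N^{-1}\mathbb E\|u^t\|^2\to v,\qquad N^{-1}\mathbb E\|Hu^t\|^2=B^2+O(\varepsilon_t)+o(1).\tag{S6}$$
The constant in $O(\varepsilon_t)$ does not depend on $t$.

**(a)** *Choice of $s$.* Define
$$L(s)=s\sqrt{1-\kappa}-\{1-\theta(s)\}\sqrt\kappa/\nu(s).$$
At $s_*$ we have $s^2v=\kappa_*$, $c^2=\kappa_*v$ and $\nu^2=(1-\kappa_*)v$. Hence $L(s_*)=-B(s_*)/v(s_*)$, so $\min(B,L)\le0$ at $s_*$. As $s\to\infty$, $B$ has a positive limit and $L\to\infty$.

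To the right of the last point where $\min(B,L)\le0$, both functions are positive and their product takes every positive value. So there is an $s\ge s_*$ with $B>0$ and $\lambda BL=1$. Fix it and run (2) with $W_s$.

Put $\gamma=\lambda B(c\sqrt\kappa/\nu+\sqrt{1-\kappa})>0$. The equation $\lambda BL=1$ says that $s\gamma=1+\lambda B\sqrt\kappa/\nu$. Consequently
$$u^t+\lambda Bq^t=\gamma(su^t-z^t).\tag{S7}$$
Taking the inner product with $u^t$ and passing to the limit gives
$$v+\lambda B^2=\gamma(sv-c)=\gamma(\bar a-s).\tag{S8}$$

*The certificate.* Let $a_i=a_s(\pi_i)$ and $Y_i=a_i+z_i^t-I_i(a_i+z_i^t)_+$. Then $Y_i\le0$ for $i\in A$, and $su_i^t-z_i^t=a_i-s-Y_i$.

Any nonnegative weights $w$ have $w^\top Y\le0$. Therefore, with $u=w-\mathbf 1$,
$$u^\top(su^t-z^t)\ge\sum_iu_i(a_i-s)+\sum_iY_i.\tag{S9}$$
By asymptotic unbiasedness, the first sum has mean $o(N)$. By Lemma 2(a), the second has mean $N(\bar a-s)+o(N)$.

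*Conclusion.* It suffices to consider subsequences on which $\mathcal R_\lambda(w)$ is bounded, so that $\mathbb E\|u\|^2=O(N)$. Let $\Omega=\mathrm{Id}+\lambda H$. By (4) and (S7),
$$\|\Omega u^t-\gamma(su^t-z^t)\|\le C\|r^t\| .$$
Then (S8), (S9) and the Cauchy–Schwarz inequality give
$$N^{-1}\mathbb E(u^\top\Omega u^t)\ge v+\lambda B^2-C\varepsilon_t-o(1).$$
Since $u^\top\Omega u\ge2u^\top\Omega u^t-(u^t)^\top\Omega u^t$, (S6) yields
$$\liminf\mathcal R_\lambda(w)\ge v(s)+\lambda B(s)^2-C\varepsilon_t .$$
Letting $t\to\infty$ proves (a).

**(b)** Take any stable unbiased profile, and fix $t$ and $\delta<1/2$. Put $\bar w=\mathbf 1+u^t$. Apply (3) to $\tilde w=\bar w$ or, more generally, to any weights $\tilde w$ with
$$\limsup N^{-1}\mathbb E\|\tilde w-\bar w\|^2\le\delta^4.\tag{S10}$$
By Lemma 2(c), $\limsup N^{-1}\mathbb E\|\mu-\mathbf 1\|^2\le\delta^4$. So the expected proportion of units with $|\mu_i-1|>\delta$ is at most $\delta^2+o(1)$.

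On those units, $|w_i-\bar w_i|\le\pi_{\min}^{-1}+|\bar w_i|$. On the others, $|w_i-\bar w_i|\le2|\tilde w_i-\bar w_i|+2\delta|\bar w_i|$. By Lemma 2(a), $\bar w_J^2$ is uniformly integrable. Hence
$$\limsup N^{-1}\mathbb E\|w-\bar w\|^2\to0\quad\text{as }\delta\to0 .$$

Now let $t\to\infty$ and $\delta\to0$ slowly with $N$. By (S6) we obtain design-unbiased weights with
$$N^{-1}\mathbb E\|u\|^2\to v,\qquad N^{-1}\mathbb E\|Hu\|^2\to B^2.\tag{S11}$$
They are nonnegative if the profile is. Apply this to $W_s$ along a minimizing sequence for $R(\lambda)$ and diagonalize.

**(c)** Under Poisson sampling, write $I_i=1\{\Phi(G_i)\le\pi_i\}$ with independent standard normal $G_i$. These can be simulated given the sample. In (2), replace $I_iW_s(z,\pi_i)$ by
$$\min\Big\{1,\frac{(\pi_i-\Phi(G_i))_+}{\eta}\Big\}\,\min\Big\{W_s(z,\pi_i),\frac1\eta\Big\},$$
and call the resulting weights at step $t$ $\tilde w$. They are nonnegative and vanish outside $A$.

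The new map has the same Lipschitz bound in $z$ as the old one. It differs from the old one only if $W_s>1/\eta$ or $\pi_i-\eta<\Phi(G_i)\le\pi_i$. Uniform integrability of the squared original iterates, and induction on $t$, give (S10) for small $\eta$.

For fixed $t$ and $\eta$, the vector $\tilde w$ is a Lipschitz function of $(G,z^0)$, with a constant independent of $N$. The Gaussian Poincaré inequality gives $\mathrm{Var}_p(b^\top\tilde w)\le C\|b\|^2$ for all $b$. In (3) the factors $1/\mu_i$ are at most $2$, and (A2) controls the Horvitz–Thompson part. This proves the variance bound. Choosing $s,t,\delta,\eta$ in that order brings the limiting risk within $\epsilon$ of $R(\lambda)$. ∎

## S5 Remaining proofs

**Proof of Corollary 4.** By Lemma 1(b), $v$ and $B$ extend continuously to $[s_*,\infty]$, with $B(\infty)>0$. The sign of $B$ is that of $\kappa-c^2/v$. By Lemma 1, the ratio $c^2/v$ takes exactly the values $(0,\kappa_*]$ on $[s_*,\infty)$.

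If $\kappa>\kappa_*$, it follows that $B_*>0$ and $R(\lambda)\ge\lambda B_*^2$. Divide Theorem 3(a) by $\lambda$ and let $\lambda\to\infty$ to obtain the stated bound.

Suppose such weights were calibrated outside an event of probability $o(1)$. Replace them on that event by $I_i/\pi_i$. The new weights are asymptotically calibrated, and by the Cauchy–Schwarz inequality they remain asymptotically unbiased. This contradicts the bound just proved.

If $\kappa\le\kappa_*$, then $B$ has a zero, and (S11) gives the required weights. By compactness, $R(\lambda)\uparrow V$ as $\lambda\to\infty$. Theorem 3(a) then gives optimality. ∎

**Proof of Corollary 5.** We may assume that the mean squared error is finite. Given the design, the sample and any randomization, let $w^\top y$ be the $L^2$ projection of $\hat T$ on the linear functions of the Gaussian vector $y$. Then
$$w=\mathrm{Cov}(y)^{-1}\mathbb E_y(y\hat T),$$
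which is the gradient at zero of $b\mapsto\mathbb E_y\hat T(y+b)$. So $w$ vanishes outside $A$, and monotonicity gives $w\ge0$.

Projection commutes with $\mathbb E_p$, so $\mathbb E_pw=\mathbf 1$. Since $T$ is linear, projection cannot increase the error. Thus $\mathbb E(\hat T-T)^2\ge N\sigma^2\mathcal R_\lambda(w)$, and Theorem 3(a) applies. ∎

**Proof of Proposition 6.** (a) The unbiased profile $W=1/\pi+bz$ has $c=bf$ and $v=\mathbb E\Pi^{-1}-1+b^2f$. It is stable because $b^2f\le v$. Choose $b>0$ with
$$b^2=\frac{\kappa(\mathbb E\Pi^{-1}-1)}{f(f-\kappa)} .$$
Then $c^2=\kappa v$, so $B=0$. Apply (S11).

(b) Use the profiles $W_s(z,f)$, which ignore $\pi$. They have the same constants and the same stability condition as when $\Pi\equiv f$. In that case the threshold (1) is $f\Phi(s_*)>f/2$. Hence one of the stable profiles has $B=0$. Take $w=\mathbf 1+u^t$ with $t\to\infty$ slowly, and use (S6). ∎

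**Proof of Proposition 7.** Put $\bar d=\mathbb E\Pi^{-1}=d/f$. The nonnegative unbiased profile $z_+/\{\pi\phi(0)\}$ has $c=1/\{2\phi(0)\}$ and $v<\bar d/\{2\phi(0)^2\}$. Lemma 1(c) gives $\kappa_*\ge1/(2\bar d)$, which is the lower bound.

For the upper bound take $W=W_{s_*}$. Given $\Pi$, the function $\Pi W$ is a probability density relative to $N(0,1)$. By the Gibbs variational inequality, the squared mean of that distribution is at most twice its relative entropy. By Jensen's inequality, the relative entropy is at most $\log\mathbb E(\Pi^2W^2\mid\Pi)$. Averaging over $\Pi$,
$$c^2\le2\,\mathbb E\log\Pi+2\,\mathbb E\log\mathbb E(\Pi W^2\mid\Pi)\le2\log\{f(v+1)\}.$$
Let $x=v+1$, so that $x\ge\bar d$ by unbiasedness. Using $\log(x/\bar d)\le x/(e\bar d)$ and $d\ge1$,
$$\kappa_*=\frac{c^2}{v}\le\frac{2x}{x-1}\cdot\frac{\log d+\log(x/\bar d)}{x}\le\frac{2(\log d+e^{-1})}{\bar d-1}.$$
Dividing by $f$ completes the proof. ∎
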